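# Sharp Gap Bounds for Correlation Splitting in Risk-Averse Distributionally Robust Multi-Item Newsvendor Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation splitting approximates the mean–covariance robust multi-item newsvendor problem with a conditional value-at-risk objective by discarding the covariances between clusters of items. We determine how much it loses when demands and orders are unrestricted in sign. Call the shortfall of the optimal value from the profit under certain demand the *premium*. If the covariance matrix lies within factors $1\pm\delta$ of its block-diagonal part, the true premium is at least
$$\frac{\sqrt{1-\delta}+\sqrt{1+\delta}}{2\sqrt{1+\theta}}$$
times that of the split problem. Here $\theta$ is the largest markup multiplied by one minus the tail probability. This constant does not depend on the number or sizes of the clusters, and it is best possible for every pair $(\delta,\theta)$. For uniformly well-conditioned correlation matrices, we characterize the partitions that are asymptotically exact uniformly over critical ratios. When the graph of nonzero covariances excludes a fixed minor and $\theta$ is bounded, we construct clusters of size at most $k$ with relative premium error $O(1/\log k)$, or $O(1/\sqrt k)$ if the single-item premiums are comparable. Both rates are optimal on planar graphs. These results replace the gap bound of Liu et al. (2026, Theorem 3), to which we give a two-item counterexample.

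*Key words:* distributionally robust optimization; multi-item newsvendor; conditional value-at-risk; optimality gap; approximation scheme

## 1. Introduction

A retailer with thousands of products usually plans them in groups. Dependence within a group is modeled, and dependence between groups is left open. This keeps the planning problems small, but it also makes the retailer hedge against joint demand patterns that the data would rule out. The cost of that extra caution decides how large the groups must be and how they should be formed.

Liu et al. (2026) formalize this practice for a newsvendor who knows the mean and covariance of demand and maximizes the worst-case conditional value-at-risk (CVaR) of profit. They reformulate the problem as a semidefinite program (SDP) with exponentially many linear constraints. Their correlation-splitting approximation keeps only the covariances within clusters, so its size is exponential only in the cluster size.

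Their main performance guarantee, Theorem 3, bounds the optimality gap through an optimal solution of the approximation. It is not claimed to be sharp, and it does not show how the gap depends on the discarded correlations. It also turns out to be incorrect as stated (Section 6). In this paper, we analyze the same gap for the same approximation and obtain upper bounds together with lower bounds.

Our first contribution is a dimension-free bound that can be evaluated before any optimization. It holds for every covariance matrix, partition and CVaR level. The loss from cross-cluster correlation of strength $\delta$ enters at second order, as $\delta^2/8$. We show that the constant cannot be improved as a function of $\delta$ and the risk parameter $\theta$.

Our second contribution is a two-sided estimate for each individual correlation matrix and partition. The worst gap over critical ratios is governed by a weighted graph cut and a risk-pooling term. For uniformly well-conditioned correlation matrices, this gives a necessary and sufficient condition for asymptotic exactness.

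Our third contribution is a splitting rule with the optimal convergence rate when the covariance graph excludes a fixed minor, as banded and planar graphs do. For bounded $\theta$, it makes splitting an approximation scheme for the premium. No assumption on variances or conditioning is needed.

**Structure of the paper.** Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the gap bounds, Section 5 the splitting rule, and Section 6 the counterexample. Section 7 concludes. Proofs are collected in Appendix EC.1.

## 2. Literature Review

Our work draws on three streams: robust newsvendor models, error bounds under partial dependence information, and tools from matrix analysis and graph algorithms.

Scarf (1957) solved the single-item mean–variance problem, and Gallego and Moon (1993) treated several items. Hanasusanto et al. (2015) proved a risk-averse multi-item model NP-hard and approximated it by quadratic decision rules. Natarajan and Teo (2017) connected the risk-neutral problem with the Boolean quadric polytope, a lifting that Liu et al. (2026) extended to CVaR. Li et al. (2026) analyze the case in which a single shock drives all demands.

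Padmanabhan et al. (2021) derive reduced SDPs when only diagonal blocks of the covariance matrix are known. Cheramin et al. (2022) bound the errors of other approximations, based on splitting the random vector and on principal components. Agrawal et al. (2012) compare independence with worst-case dependence for fixed marginals. The closest results to ours are those of Liu et al. (2026). Besides their Theorem 3, they prove exactness for certain uncorrelated instances, and a gap of order $\sigma$ for two clusters when one has standard deviations at most $\sigma$. We know of no earlier sharp gap bound for this model, nor of an approximation scheme for minor-free covariance graphs.

Several of our tools are classical. We use the extremal cross-covariance formula of Olkin and Pukelsheim (1982) and the chord argument behind Kantorovich's inequality. One sharpness proof needs a biased form of the theorem of Friedgut et al. (2002); see also Jendrej et al. (2015). The splitting rule combines shifting (Baker 1994), recursive separators (Lipton and Tarjan 1980, Alon et al. 1990), and a sorting estimate from Candès et al. (2006). Weighted trees are known to be hard to break into small components (Dvořák and Sereni 2020), and we use this in a lower bound.

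## 3. Model Formulation and Premium Representation

**Notation.** We write $\circ$ for the componentwise product, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_*$ for the nuclear norm. PSD means positive semidefinite. The $n$ items are partitioned into clusters $N_1,\dots,N_R$. A superscript $r$ restricts a vector or matrix to $N_r$, and $\widehat A$ is the block-diagonal matrix with blocks $A^1,\dots,A^R$.

### 3.1. Newsvendor Model and Correlation Splitting

Prices and costs satisfy $p>c>0$. An order $y\in\mathbb R^n$ earns $\pi(y,d)=p^\top(y\wedge d)-c^\top y$ under demand $d\in\mathbb R^n$. Demand has mean $\mu$ and covariance $\Sigma\succ0$, with standard deviations $\sigma_i$ and correlation matrix $X$.

Let $\mathscr F$ be the set of distributions with these moments. Let $\mathscr F^c$ be the larger set in which only $\mu$ and $\Sigma^1,\dots,\Sigma^R$ are prescribed. For a tail probability $\eta\in(0,1]$, the full and split problems are
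$$\Pi=\max_y\min_{F\in\mathscr F}\mathrm{CVaR}_{\eta,F}(\pi(y,\tilde d)),\qquad
\underline\Pi=\max_y\min_{F\in\mathscr F^c}\mathrm{CVaR}_{\eta,F}(\pi(y,\tilde d)),$$
where CVaR averages the lowest $\eta$-fraction of profits. An optimal split order guarantees at least $\underline\Pi$ under $\mathscr F$. Every upper bound on $\Pi-\underline\Pi$ therefore also bounds the suboptimality of that order.

Shifting $\mu$ changes $\Pi$ but not the gap, so we measure errors against the *premiums*
$$L=(p-c)^\top\mu-\Pi,\qquad \bar L=(p-c)^\top\mu-\underline\Pi .$$
Thus $\Pi-\underline\Pi=\bar L-L\ge0$. Let $L_r$ be the premium of cluster $r$ on its own. With critical ratios $\beta_i=(p_i-c_i)/p_i$, define
$$s_i=p_i\sigma_i\sqrt{\frac{\beta_i(1-\eta\beta_i)}{\eta}},\qquad W=\sum_i s_i,\qquad \theta=(1-\eta)\max_i\frac{p_i-c_i}{c_i}.$$
The number $s_i$ is the premium of item $i$ on its own. In the risk-neutral case, $\theta=0$.

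### 3.2. Representation and Exact Decomposition

For PSD matrices $S$ and $H$, let $f(S,H)=\|S^{1/2}H^{1/2}\|_*$. Set $D=\eta^{-1/2}\operatorname{diag}(p\circ\sigma)$ and
$$\mathcal V=\{\operatorname{Cov}(Dw): w\text{ a random vector in }\{0,1\}^n,\ \mathbb Ew=\beta\},\qquad \nu=\sqrt{1-\eta}\,D\beta .$$
The set $\mathcal V$ is convex and compact. Every $V\in\mathcal V$ satisfies
$$V_{ii}+\nu_i^2=s_i^2,\qquad \nu_i^2\le\frac{\theta}{1+\theta}\,s_i^2. \tag{1}$$

**Proposition 1.**

*(a)* $L=\max_{V\in\mathcal V}f(X,V+\nu\nu^\top)$.

*(b) For every partition, $\bar L=\sum_rL_r$. Optimal orders for the individual clusters together solve the split problem.*

Part (a) condenses the liftings of Natarajan and Teo (2017) and Liu et al. (2026) by eliminating the order. Part (b) extends Proposition 4 of Liu et al. (2026) from singletons to arbitrary clusters. In particular, $L\le\bar L\le W$.

## 4. Performance Guarantees for Correlation Splitting

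### 4.1. A Sharp Spectral Gap Bound

We measure cross-cluster dependence by numbers $0<m\le1\le M$ such that
$$m\widehat\Sigma\preceq\Sigma\preceq M\widehat\Sigma. \tag{2}$$
Such numbers always exist, and $M=R$ is always valid by the Cauchy–Schwarz inequality. With two clusters, one may take $m=1-\delta$ and $M=1+\delta$, where $\delta$ is the largest canonical correlation. Define
$$\kappa(m,M)=\frac{1+\sqrt{mM}}{\sqrt m+\sqrt M},\qquad
\kappa_\delta=\kappa(1-\delta,1+\delta)=\frac{\sqrt{1-\delta}+\sqrt{1+\delta}}2 .$$

**Theorem 1.** *For every instance and partition satisfying (2),*
$$0\le\Pi-\underline\Pi\le\left(1-\frac{\kappa(m,M)}{\sqrt{1+\theta}}\right)\sum_{r=1}^RL_r .$$

For small $\delta$ and $\theta$, the coefficient is about $\delta^2/8+\theta/2$. For example, if $\eta=0.95$, all $\beta_i\le0.7$ and $\delta=0.5$, the gap is at most $8.6\%$ of $\bar L$ for any number of items. Since $\kappa(m,M)\ge M^{-1/2}$, we also have $\bar L\le\sqrt{R(1+\theta)}\,L$ for every covariance matrix.

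**Theorem 2.**

*(a) Fix $\eta$, $m$ and $M$. There is a sequence of instances satisfying (2) with $\theta\to0$ and $L/\bar L\to\kappa(m,M)$.*

*(b) Fix $\delta\in[0,1)$ and $\theta_0\ge0$. There is a sequence of instances, with $\eta$ allowed to vary, such that $(m,M)=(1-\delta,1+\delta)$, $\theta=\theta_0$, and $L/\bar L\to\kappa_\delta/\sqrt{1+\theta_0}$.*

*(c) Fix $\eta$ and $\beta\in(0,1)\setminus\{1/2\}$. There is $\delta_\beta>0$ with the following property. For each $\delta\in[0,\delta_\beta]$, some sequence of two-cluster instances has $(m,M)=(1-\delta,1+\delta)$, all critical ratios equal to $\beta$, and $\limsup L/\bar L\le\kappa_\delta$.*

Parts (a) and (b) use critical ratios near zero or one. Part (c) shows that the constant is not an artifact of such ratios. At $\eta=1$ and small $\delta$, Theorem 1 remains exactly sharp for each fixed $\beta\ne1/2$.

### 4.2. A Cut Characterization of the Gap

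Theorem 1 looks only at the strongest cross-cluster dependence. The next result accounts for each discarded correlation. Call a pair of items *separated* if they lie in different clusters, and define
$$\mathrm{Cut}=\sum_{\{i,j\}\text{ separated}}\frac{s_is_j}{s_i+s_j}X_{ij}^2,\qquad
\mathrm{Pool}=\sum_r\|s^r\|-\max_r\|s^r\|.$$

**Theorem 3.** *Suppose $\lambda I\preceq X\preceq\Lambda I$ with $\lambda>0$, and every cluster has at most $k$ items.*

*(a) The gap satisfies*
$$\Pi-\underline\Pi\le\min\left\{2W^{3/4}\mathrm{Cut}^{1/4},\ \frac{\sqrt k}{2\lambda^{3/2}}\mathrm{Cut}\right\}+2\sqrt{\frac{\Lambda\theta}{1+\theta}}\;\mathrm{Pool}.$$

*(b) Let $G$ be the supremum of the gap over all critical ratios, with $\eta$, $X$, $s$ and the partition held fixed. Then*
$$G\ge\frac{\mathrm{Cut}}{2\Lambda^{3/2}},\qquad\text{and, if }\eta<1,\qquad G\ge\frac{\lambda^{3/2}}{2\Lambda}\,\mathrm{Pool}.$$

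The cut term charges each discarded correlation roughly to the less risky of its two items. The pooling term reflects diversification in the sense of Eppen (1979), which splitting forgoes even for uncorrelated demands. Combining (a) and (b) gives the following criterion.

**Corollary 1.** *Fix $\eta$, $\lambda$ and $\Lambda$, and consider a sequence of correlation matrices with spectra in $[\lambda,\Lambda]$, premium vectors $s$, and partitions. Then $G/W\to0$ if and only if $\mathrm{Cut}/W\to0$ and, when $\eta<1$, also $\mathrm{Pool}/W\to0$.*

## 5. Separator-Based Splitting Rule

The *covariance graph* joins distinct items $i$ and $j$ when $\Sigma_{ij}\ne0$. We now choose the partition when this graph has no $K_h$ minor. Let $\omega=\max_is_i/\min_is_i$.

**Theorem 4.** *For each $h$ there is a constant $C_h$ such that (a) and (b) hold whenever the covariance graph has no $K_h$ minor.*

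*(a) For every $k\ge2$, one can compute in polynomial time a partition into clusters of at most $k$ items with*
$$\Pi-\underline\Pi\le C_h\,W\min\left\{\frac1{\log k},\ \frac{\omega}{\sqrt k}\right\}.$$

*(b)* $W\le C_h\sqrt{1+\theta}\,L$.

*(c) There is an absolute constant $c_0>0$ such that, for every $\eta$ and $k\ge2$, two instances with $\theta\le1$ exist. In the first, the covariance graph is a tree, and every partition into clusters of at most $k$ items has gap at least $c_0W/\log k$. In the second, it is a planar grid, $\omega=1$, and every such partition has gap at least $c_0W/\sqrt k$.*

Algorithm 1 attains the logarithmic rate. Like the variance-based rule of Liu et al. (2026), it groups items of similar risk. It uses the function
$$\psi(\tau)=\sum_is_i\min\{s_i/\tau,\ \tau/s_i\}^{1/3}.$$

**Algorithm 1** (for $k\ge4$). Let $J$ be the largest integer with $J^44^J\le k$.

1. Consider the thresholds $2^a\in(\min_is_i,\max_is_i]$ with $a\in\mathbb Z$. Keep the residue class of $a$ modulo $J$ with the smallest sum of $\psi(2^a)$. These thresholds divide the items into *bands* according to $s_i$.
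2. Within each band, remove separators recursively until every component has at most $J^24^J$ items. The components and the individual removed items are the *pieces*.
3. Sort the pieces by decreasing Euclidean norm of their subvectors of $s$. Merge consecutive groups of $J^2$ pieces into clusters.

Proposition 1(b) and Theorem 4 turn this rule into an approximation scheme.

**Corollary 2.** *Suppose the covariance graph has no $K_h$ minor, and let $\varepsilon\in(0,1)$. Cluster size*
$$k=\min\left\{\exp\!\big(O_h(\sqrt{1+\theta}/\varepsilon)\big),\ O_h\big(\omega^2(1+\theta)/\varepsilon^2\big)\right\}$$
*suffices to obtain $L\le\bar L\le(1+\varepsilon)L$ and an order with worst-case CVaR at least $\Pi-\varepsilon L$. The work consists of polynomial-time partitioning and at most $n$ SDPs, each on at most $k$ items.*

## 6. Numerical Example

For singleton clusters, Theorem 3 of Liu et al. (2026) asserts, in their notation, that
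$$\eta(\Pi-\underline\Pi)\le\min_rG^r-\Phi_{CF}(y_*,\bar v_*)-\bar v_*x_*. \tag{3}$$
Here $(y_*,\bar v_*)$ is optimal for the split problem, and $(t_*,Q_*,x_*)$ solves their inner problem (C-F), whose value is $\Phi_{CF}$. Moreover, $G^r=\min\{\Delta_\Sigma^r+\Delta_\mu^r,\Delta_\mu^r,0\}$, where
$$\Delta_\Sigma^r=p_rQ_*^r(\Sigma^{1/2})_{rr},\qquad \Delta_\mu^r=p_r(\mu_r-y_{*r})t_*^r .$$

Take $\eta=1$, $p=(50,50)$, $c=(49,49)$, any $\mu$, and
$$\Sigma^{1/2}=\begin{pmatrix}35&-12\\-12&5\end{pmatrix},\qquad \Sigma=\begin{pmatrix}1369&-480\\-480&169\end{pmatrix}.$$
Then $\sigma=(37,13)$, $\det\Sigma=31^2$, $\beta_i=1/50$ and $\bar L=350$.

For $2\times2$ matrices,
$$f(S,H)^2=\operatorname{tr}(SH)+2\sqrt{\det S\det H}. \tag{4}$$
If $w$ is binary with mean $\beta$, then $\operatorname{Cov}(50w)$ has diagonal entries $49$ and off-diagonal entry at least $-1$. Proposition 1 gives
$$L^2\le49\cdot1538+960+2\cdot31\cdot49=79360<282^2 .$$
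Hence the gap exceeds $68$.

Now take $y_*=\mu-\frac{24}7\sigma$ and $\bar v_*=0$. Problem (C-F) minimizes $\sum_r50\sigma_r(Q^r+\frac{24}7t^r)$ subject to $(Q^r)^2\le t^r(1-t^r)$. Its solution is $t_*^r=1/50$ and $Q_*^r=-7/50$, with $\Phi_{CF}=-1250/7$. The outer objective is $\mu_1+\mu_2-350=\underline\Pi$, so $(y_*,\bar v_*)$ is optimal. We find $G^1=-827/7$ and $G^2=0$. The right side of (3) is therefore $423/7<61$, and (3) fails.

The error lies in Step 4 of the proof of their Lemma EC.5. That step bounds the full-information objective at $(y_*,\bar v_*)$ only, whereas $\Pi$ is a maximum over all decisions. The example does not affect their SDP reformulations or their Theorem 4(a).

## 7. Conclusions

Correlation splitting loses value in two ways: it discards correlations, and it forgoes pooling in the tail. We have bounded both losses and given instances that show how far the bounds can be improved. On minor-free covariance graphs with bounded $\theta$, clusters of bounded size achieve any fixed relative accuracy.

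Some questions remain. We do not claim that Theorem 1 is sharp for every triple $(m,M,\theta)$, or for a common critical ratio of $1/2$. A strong demand factor shared by many clusters makes $M$ large, and the bound is then weak. Nonnegative demand support is not covered.

## EC.1. Technical Proofs

### EC.1.1. Proof of Proposition 1

We first record standard properties of $f$.

**Lemma EC.1.** *Let $S=AA^\top$ and $H=BB^\top$.*

*(a)* $f(S,H)=\|A^\top B\|_*=\max\left\{\operatorname{tr}Q:\begin{pmatrix}S&Q\\Q^\top&H\end{pmatrix}\succeq0\right\}$.

*(b) The function $f$ is continuous. In each argument it is nondecreasing, concave, subadditive and homogeneous of degree $1/2$.*

*(c) $f(S,H)\le\sum_rf(S^r,H^r)$, with equality if both matrices are block diagonal. In particular, $f(S,H)\le\sum_i\sqrt{S_{ii}H_{ii}}$.*

*Proof.* The feasible $Q$ in (a) are the matrices $AUB^\top$ with $U$ a contraction. Duality of the operator and nuclear norms gives (a). Continuity and homogeneity are clear from the definition. Monotonicity, concavity and (c) follow from the maximum formula. For subadditivity, factor $S_1+S_2$ as $[A_1,A_2][A_1,A_2]^\top$ and use the triangle inequality. ∎

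Put $\xi=p\circ(\mu-\tilde d)$, $u=p\circ(y-\mu)$ and $S=\operatorname{Cov}(\xi)=\eta DXD$. Then
$$(p-c)^\top\mu-\pi(y,\tilde d)=\max_{w\in\{0,1\}^n}(\xi+u)^\top w-\beta^\top u .$$
The CVaR of profit is the minimum of $\eta^{-1}\mathbb E[\chi\pi]$ over possibly randomized indicators $\chi$ with mean $\eta$. The worst-case premium of $y$ is therefore the supremum of
$$\eta^{-1}\mathbb E[\xi^\top z]+u^\top(t-\beta)$$
over joint laws of $(\xi,\chi,w)$, where $z=\chi w$ and $t=\mathbb E[w\mid\chi=1]$.

Let $T=\mathbb E[ww^\top\mid\chi=1]$, so that $H:=\operatorname{Cov}(z)=\eta(T-\eta tt^\top)$. For a fixed law of $(\chi,w)$, Lemma EC.1(a) gives $\mathbb E[\xi^\top z]\le f(S,H)$. To attain equality, take an optimal $Q$ and set
$$\xi=QH^\dagger(z-\mathbb Ez)+\zeta,$$
where $H^\dagger$ is the pseudoinverse and $\zeta$ is an independent centered Gaussian vector with covariance $S-QH^\dagger Q^\top\succeq0$. Hence
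$$L=\min_u\max_{(t,T)}\left\{\eta^{-1/2}f(S,T-\eta tt^\top)+u^\top(t-\beta)\right\}.$$

The pairs $(t,T)$ form a polytope. The objective is affine in $u$. It is continuous and concave in $(t,T)$, because $T-\eta tt^\top$ is matrix concave and $f$ is nondecreasing and concave. The minimum is attained because $\beta\in(0,1)^n$ makes the inner maximum coercive in $u$. By the minimax theorem (Sion 1958), we may exchange the two operations, which forces $t=\beta$. Thus
$$L=\eta^{-1/2}\ell_\eta(S),\qquad \ell_\eta(S):=\max_{w:\ \mathbb Ew=\beta}f\big(S,\operatorname{Cov}(w)+(1-\eta)\beta\beta^\top\big). \tag{EC.1}$$
Moving $D$ from the first argument of $f$ to the second proves (a).

Under $\mathscr F^c$, each $\xi^r$ can be constructed from $z^r$ separately. The same argument then applies with $f(S,H)$ replaced by $\sum_rf(S^r,H^r)$. The laws of the subvectors $w^r$ can be chosen freely, for instance independently, so $\bar L=\sum_rL_r$. Since lower-tail CVaR is superadditive, the cluster-optimal orders attain this value. ∎

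### EC.1.2. Proof of Theorem 1

Let $L_r^0=\max_{V\in\mathcal V}f(X^r,V^r)$.

**Step 1: Removing the tail term.** Let $\bar\beta=\max_i\beta_i$. Define a binary vector $w'$ that is zero with probability $1-\bar\beta$ and otherwise has independent coordinates with means $\beta_i/\bar\beta$. Then $\mathbb Ew'=\beta$, and the law of total covariance gives
$$\operatorname{Cov}(w')\succeq\frac{1-\bar\beta}{\bar\beta}\beta\beta^\top .$$
Since $\theta=(1-\eta)\bar\beta/(1-\bar\beta)$, the matrix $V'=\operatorname{Cov}(Dw')\in\mathcal V$ satisfies $\theta V'\succeq\nu\nu^\top$. For every $V\in\mathcal V$,
$$V+\nu\nu^\top\preceq V+\theta V'\in(1+\theta)\mathcal V .$$
Restricting to cluster $r$ yields $L_r\le\sqrt{1+\theta}\,L_r^0$.

**Step 2: Restoring the correlations.** Taking independent subvectors $w^r$, choose a block-diagonal $V\in\mathcal V$ that attains every $L_r^0$. Let $K=\widehat X^{-1/2}X\widehat X^{-1/2}$. Its spectrum lies in $[m,M]$, and its diagonal blocks are identity matrices.

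A blockwise polar decomposition gives $\widehat X^{1/2}V^{1/2}=PO$, with $O$ orthogonal and $P\succeq0$ block diagonal. Then $\operatorname{tr}(KP)=\operatorname{tr}P=\sum_rL_r^0$. On $[m,M]$ the square root lies above its chord:
$$\sqrt x\ge\frac{x+\sqrt{mM}}{\sqrt m+\sqrt M}.$$
Therefore
$$L\ge f(X,V)=\|K^{1/2}P\|_*\ge\operatorname{tr}(K^{1/2}P)\ge\frac{\operatorname{tr}(KP)+\sqrt{mM}\operatorname{tr}P}{\sqrt m+\sqrt M}=\kappa(m,M)\sum_rL_r^0 .$$
Step 1 and Proposition 1(b) complete the proof. ∎

### EC.1.3. Proof of Theorem 2

Given $\eta$, $X$ and $\beta$, any positive vector $s$ can be obtained by scaling $\sigma$. The next lemma describes two limits.

**Lemma EC.2.** *Fix $\eta$, $X$ and $s$.*

*(a) If $\beta_i=\epsilon^i$ and $\epsilon\to0$, then $\theta\to0$ and $L\to f(X,\operatorname{diag}(s)^2)$.*

*(b) If $\eta<1$ and all $\beta_i\to1$, then $L\to\sqrt{s^\top Xs}$.*

*The same limits hold for each cluster.*

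*Proof.* Binary variables with means $a\le b$ have covariance at most $a$ in absolute value. Their correlation is thus at most $\sqrt{a/(b(1-a)(1-b))}$ in absolute value. In (a), it follows from (1) that $\nu\to0$ and that $V\to\operatorname{diag}(s)^2$ uniformly over $\mathcal V$. In (b), $\nu\to s$ and $V\to0$ uniformly. Apply Proposition 1. ∎

**Proof of part (a).** Choose $n$ numbers in $[m,M]$ with sum $n$, all but at most one equal to $m$ or $M$. They majorize the all-ones vector, so they form the spectrum of a correlation matrix $X$ (Horn 1954). The chord inequality is tight at $m$ and $M$, and hence $\operatorname{tr}X^{1/2}/n=\kappa(m,M)+O(1/n)$. With singleton clusters and all $s_i=1$, Lemma EC.2(a) gives $L/\bar L\to\operatorname{tr}X^{1/2}/n$. Let $n\to\infty$.

**Proof of part (b).** Let $X$ consist of $n/2$ mutually uncorrelated pairs, each with correlation $-\delta$. Use singleton clusters and all $s_i=1$, so that $\bar L=n$. Give all items the critical ratio $\beta$, close to one, and set $1-\eta=\theta_0(1-\beta)/\beta$.

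Then $V_{ii}=1/(1+\theta_0)$, and any two coordinates of $w$ have correlation at least $-(1-\beta)/\beta$. By (4), the value of $f(X,V)$ restricted to one pair is at most
$$\left(\frac{2+2\delta(1-\beta)/\beta+2\sqrt{1-\delta^2}}{1+\theta_0}\right)^{1/2}\longrightarrow\frac{2\kappa_\delta}{\sqrt{1+\theta_0}}\qquad(\beta\to1).$$
Also $f(X,\nu\nu^\top)=\sqrt{\nu^\top X\nu}\le\sqrt n$. Lemma EC.1 gives
$$\limsup_{\beta\to1}L/\bar L\le\kappa_\delta/\sqrt{1+\theta_0}+n^{-1/2}.$$
Let $n\to\infty$. Theorem 1 supplies the reverse inequality.

**Proof of part (c).** Let $v=\sqrt{\beta(1-\beta)}$. Equip $\{0,1\}^J$ with the product measure $P$ of mean $\beta$, and write $\mathbb E_x$ and $\|\cdot\|_q$ for its expectation and norms. The functions $Z_j(x)=(x_j-\beta)/v$ are orthonormal. For $w:\{0,1\}^J\to\{0,1\}$, put
$$U=(w-\beta)/v,\qquad g(w)=\mathbb E_x[UZ]\in\mathbb R^J,\qquad e(w)=\|U\|_2^2-\|g(w)\|^2\ge0 .$$

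**Lemma EC.3.** *If $\beta\ne1/2$, there is $C_\beta\ge1$, independent of $J$, such that $-g(w)^\top g(w')\le C_\beta\,(e(w)+e(w'))$ for all $w$ and $w'$.*

*Proof.* Implied constants depend only on $\beta$. Write $g=g(w)$, $e=e(w)$, $\zeta=g^\top Z$ and $\gamma=(1-2\beta)/v\ne0$. Then $\|U-\zeta\|_2^2=e$. We have $U^2=1+\gamma U$, and likewise for each $Z_j$. Hence
$$\zeta^2-1-\gamma\zeta=-(U-\zeta)(U+\zeta-\gamma).$$
Multiply by $a^\top Z$, for a unit vector $a$, and take expectations. The left side gives $\gamma\,a^\top(g\circ g-g)$. The right side is $O(\sqrt e)$ by Hölder's inequality, because $U$ is bounded and $\|b^\top Z\|_4=O(\|b\|)$ for every $b$. Thus $\|g\circ g-g\|=O(\sqrt e)$.

Since $|t^2-t|\ge\frac12\operatorname{dist}(t,\{0,1\})$, some binary vector $b$ has $\|g-b\|=O(\sqrt e)$. Then $\|U-b^\top Z\|_2=O(\sqrt e)$. It follows that $\mathbb E_xU=O(\sqrt e)$, so $\|U\|_2^2=1+O(\sqrt e)$ and $\|b\|=1+O(\sqrt e)$. When $e$ is below a constant, $b$ therefore has exactly one nonzero entry $j$, and $\|U-Z_j\|_2^2=O(e)$. For larger $e$, this estimate holds trivially with $j=1$.

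The function $|U-Z_j|$ takes only the values $0$ and $1/v$, so also $\|U-Z_j\|_1=O(e)$. Consequently $g$ is the $j$th coordinate vector plus $u=\mathbb E_x[(U-Z_j)Z]$, where $\|u\|^2=O(e)$ and $\max_i|u_i|=O(e)$. Decompose $g(w')$ in the same way. Coordinate vectors have nonnegative inner products, so
$$g(w)^\top g(w')\ge-\max_i|u_i|-\max_i|u_i'|-\|u\|\|u'\|,$$
which proves the lemma. ∎

Each of the two clusters has one item for every $x\in\{0,1\}^J$. Let $S$ be the covariance matrix of
$$\xi^r_x=P(x)\,Z(x)^\top b^r/v,\qquad r=1,2,$$
where $b=(b^1,b^2)$ is centered with covariance $K/J$ and
$$K=\begin{pmatrix}I&-\delta I\\-\delta I&I\end{pmatrix},\qquad K^{1/2}=\begin{pmatrix}\kappa_\delta I&-\tau I\\-\tau I&\kappa_\delta I\end{pmatrix},\qquad\tau=\frac{\delta}{2\kappa_\delta}.$$
Then $(1-\delta)\widehat S\preceq S\preceq(1+\delta)\widehat S$. Since $\sum_x\xi_x^r=0$, the rank-one term in (EC.1) has no effect. Thus $\ell_\eta=\ell_1$ for $S$ and for both blocks. By Lemma EC.1(a), $\ell_1(S)$ is the maximum of $\mathbb E[\xi^\top w]$ over joint laws with $\xi$ centered of covariance $S$ and $w$ binary of mean $\beta$.

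*Upper bound for the whole instance.* The map $b\mapsto\xi$ is injective, so every such $\xi$ comes from a centered $b$ with covariance $K/J$. Regard each realization of $w^r$ as a function of $x$, and put $g=(g(w^1),g(w^2))$. Then
$$\xi^\top w=g^\top b\le\tfrac12b^\top K^{-1/2}b+\tfrac12g^\top K^{1/2}g .$$
The first term has expectation $\operatorname{tr}K^{1/2}/(2J)=\kappa_\delta$. If $\delta\le\delta_\beta:=1/(2C_\beta)$, then $\tau C_\beta\le\kappa_\delta/2$, because $\kappa_\delta^2\ge1/2$. Lemma EC.3 then bounds the second term by
$$\frac{\kappa_\delta}2\sum_r\big(\|g(w^r)\|^2+e(w^r)\big)=\frac{\kappa_\delta}{2v^2}\sum_r\sum_xP(x)(w_x^r-\beta)^2 .$$
This also has expectation $\kappa_\delta$. Hence $\ell_1(S)\le2\kappa_\delta$.

*Lower bound for each cluster.* Draw $j$ uniformly from $\{1,\dots,J\}$. Let $b^r$ be the $j$th coordinate vector minus its expectation, so that $\operatorname{Cov}(b^r)\preceq I/J$. With $\bar x=J^{-1}\sum_ix_i$, we get $\xi_x^r=P(x)(x_j-\bar x)/v^2$. Start from $w_x^r=x_j$, and alter it on an event of probability $|\bar x-\beta|$ so that its mean becomes $\beta$. By monotonicity and the law of large numbers,
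$$\ell_1(S^r)\ge\mathbb E_x\big[\bar x(1-\bar x)-|\bar x-\beta|\big]/v^2\longrightarrow1\qquad(J\to\infty).$$

Finally, take unit prices and $\Sigma=S+\epsilon I\succ0$. This preserves (2), and $\ell_\eta$ is continuous. Choosing $\epsilon$ small enough for each $J$ gives $\limsup L/\bar L\le\kappa_\delta$. ∎

### EC.1.4. Proof of Theorem 3

Call a PSD matrix $H$ *admissible* if $H_{ii}\le s_i^2$ for all $i$. We use three lemmas.

**Lemma EC.4.** *If $X\preceq\Lambda I$, there is an admissible block-diagonal $H$ with*
$$\bar L-L\le f(\widehat X,H)-f(X,H)+2\sqrt{\Lambda\theta/(1+\theta)}\;\mathrm{Pool}.$$

*Proof.* Let cluster 1 have the largest $\|s^r\|$. Choose a block-diagonal $V\in\mathcal V$ that attains every $L_r$. Let $\nu_{(r)}$ be $\nu$ with the entries outside $N_r$ set to zero, and put $H=V+\nu_{(1)}\nu_{(1)}^\top$. By (1), $H$ is admissible and
$$\Delta:=\sum_{r\ge2}\|X^{1/2}\nu_{(r)}\|\le\sqrt{\Lambda\theta/(1+\theta)}\;\mathrm{Pool}.$$
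Subadditivity within each cluster $r\ge2$ gives $f(\widehat X,H)\ge\bar L-\Delta$. The triangle inequality gives
$$L\ge\|X^{1/2}[V^{1/2},\nu]\|_*\ge\|X^{1/2}[V^{1/2},\nu_{(1)}]\|_*-\Delta=f(X,H)-\Delta .$$
Subtract the two inequalities. ∎

**Lemma EC.5.** *Let $Y,Y'$ be PSD with $Y-Y'=E+E^\top$, and let $H$ be admissible. Let $t\ge0$ be a vector with $t_j>0$ whenever column $j$ of $E$ is nonzero. Then*
$$|f(Y,H)-f(Y',H)|\le\sum_is_i\Big(t_i+\sum_{j:\,t_j>0}E_{ij}^2/t_j\Big)^{1/2}.$$

*Proof.* Let $T=\operatorname{diag}(t)$ and $P=T+ET^\dagger E^\top$. Expanding the Gram matrices of $T^{1/2}\pm E(T^\dagger)^{1/2}$ shows that $\pm(E+E^\top)\preceq P$. By monotonicity and subadditivity, the difference is at most $f(P,H)$. Apply Lemma EC.1(c). ∎

**Lemma EC.6.** *Under the assumptions of Theorem 3, every admissible block-diagonal $H$ satisfies*
$$f(\widehat X,H)-f(X,H)\le\tfrac12\sqrt k\,\lambda^{-3/2}\,\mathrm{Cut}.$$
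*For $H=\operatorname{diag}(s)^2$, the left side is at least $\frac12\Lambda^{-3/2}\mathrm{Cut}$.*

*Proof.* By continuity, assume $H\succ0$. Let $E=X-\widehat X$ and $X_u=\widehat X+uE$ for $u\in[0,1]$, so that $\lambda I\preceq X_u\preceq\Lambda I$. Put $A_u=H^{1/2}X_uH^{1/2}$ and $\varphi(u)=f(X_u,H)=\operatorname{tr}A_u^{1/2}$. Then
$$\varphi'(u)=\tfrac12\operatorname{tr}\big(A_u^{-1/2}H^{1/2}EH^{1/2}\big).$$
This vanishes at $u=0$, because $E$ has zero diagonal blocks. Hence $\varphi(0)-\varphi(1)=-\int_0^1(1-u)\varphi''(u)\,du$.

Differentiating the formula $A^{-1/2}=\pi^{-1}\int_0^\infty t^{-1/2}(A+tI)^{-1}dt$ gives
$$-\varphi''(u)=\frac1{2\pi}\int_0^\infty t^{-1/2}\operatorname{tr}(\Gamma E\Gamma E)\,dt,\qquad\Gamma=(X_u+tH^{-1})^{-1}.$$
The trace is nondecreasing in $\Gamma\succeq0$. The blocks of $H$ have size at most $k$, so $H\preceq k\operatorname{diag}(s)^2$. Therefore $\Gamma$ is bounded above by the diagonal matrix with entries $(\lambda+t/(ks_i^2))^{-1}$. Moreover,
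$$\int_0^\infty\frac{t^{-1/2}\,dt}{(\lambda+t/(ks_i^2))(\lambda+t/(ks_j^2))}=\frac{\pi\sqrt k}{\lambda^{3/2}}\cdot\frac{s_is_j}{s_i+s_j}.$$
Summing against $E_{ij}^2$ over ordered pairs yields $-\varphi''\le\sqrt k\,\lambda^{-3/2}\mathrm{Cut}$.

If $H=\operatorname{diag}(s)^2$, then $\Gamma$ is bounded below by the diagonal matrix with entries $(\Lambda+t/s_i^2)^{-1}$. The same integral gives $-\varphi''\ge\Lambda^{-3/2}\mathrm{Cut}$. ∎

**Proof of part (a).** Lemmas EC.4 and EC.6 give the bound with the second entry of the minimum. For the first entry, assume $\mathrm{Cut}>0$, since otherwise $X=\widehat X$. Order the items by decreasing $s_i$, and let $E$ be the lower triangular part of $X-\widehat X$. Then
$$\sum_is_i\sum_jE_{ij}^2=\sum_{\{i,j\}\text{ separated}}\min(s_i,s_j)X_{ij}^2\le2\,\mathrm{Cut}.$$
Apply Lemma EC.5 with every $t_j$ equal to $t_0=\sqrt{2\,\mathrm{Cut}/W}$. Jensen's inequality gives
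$$f(\widehat X,H)-f(X,H)\le W\Big(t_0+\frac{2\,\mathrm{Cut}}{t_0W}\Big)^{1/2}\le2W^{3/4}\mathrm{Cut}^{1/4}.$$

**Proof of part (b).** The first bound follows from Lemmas EC.2(a) and EC.6.

For the second, let $a_r=X^{1/2}s_{(r)}$, where $s_{(r)}$ is $s$ with the entries outside $N_r$ set to zero. Put $\alpha=\sum_r\|a_r\|$. By Lemma EC.2(b), $G\ge\alpha-\|\sum_ra_r\|$. The vectors $s_{(r)}$ have disjoint supports, so for $r\ne r'$,
$$\left\|\frac{a_r}{\|a_r\|}-\frac{a_{r'}}{\|a_{r'}\|}\right\|^2\ge\frac{2\lambda}\Lambda .$$
It follows that
$$\alpha^2-\Big\|\sum_ra_r\Big\|^2\ge\frac\lambda\Lambda\sum_{r\ne r'}\|a_r\|\|a_{r'}\|\ge\frac\lambda\Lambda\,\alpha\Big(\alpha-\max_r\|a_r\|\Big)\ge\frac{\lambda^{3/2}}\Lambda\,\alpha\,\mathrm{Pool}.$$
Divide by $\alpha+\|\sum_ra_r\|\le2\alpha$. ∎

### EC.1.5. Proof of Theorem 4

We use two facts about graphs without a $K_h$ minor.

First, their average degree is bounded in terms of $h$ (Mader 1967). They can therefore be properly colored with some number $\Lambda=\Lambda(h)$ of colors. Applying the Cauchy–Schwarz inequality to the color classes shows that every correlation matrix $Y$ supported on the graph satisfies $Y\preceq\Lambda I$. In particular, $\sum_iY_{ij}^2=(Y^2)_{jj}\le\Lambda$.

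Second, such a graph on $n'$ vertices has a set of at most $h^{3/2}\sqrt{n'}$ vertices, computable in polynomial time, whose removal leaves components of size at most $2n'/3$ (Alon et al. 1990). Apply this repeatedly to components with more than $k'$ vertices, and charge each separator evenly to its component. The charges to a vertex form a geometric sum. Thus removing $O_h(n'/\sqrt{k'})$ vertices leaves components of size at most $k'$.

**Proof of part (b).** Theorem 1 with singleton clusters and $M=\Lambda$ gives $L\ge W/\sqrt{\Lambda(1+\theta)}$.

**Proof of part (a).** For $k<4$, the trivial bound $\bar L\le W$ suffices. Otherwise run Algorithm 1. Its clusters have at most $J^44^J\le k$ items, and $J=\Theta(\log k)$. Let $H$ be admissible, and let $Y$ be any correlation matrix supported on the covariance graph.

*Step 1: Separating the bands.* Fix a threshold $\tau$, and call item $j$ heavy if $s_j\ge\tau$ and light otherwise. Let $E$ contain the entries of $Y$ in light rows and heavy columns. Apply Lemma EC.5 with $t_j=(\tau/s_j)^{2/3}$ for heavy $j$ and $t_j=0$ for light $j$. Put $\rho_i=\sum_{j\text{ heavy}}E_{ij}^2/t_j$, and note that $s_i\sqrt{\rho_i}\le\frac12(s_i^2/\tau+\tau\rho_i)$. Setting the heavy–light entries to zero therefore changes $f(Y,H)$ by at most
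$$\sum_{j\text{ heavy}}s_j\sqrt{t_j}+\frac12\sum_{i\text{ light}}\frac{s_i^2}\tau+\frac\Lambda2\sum_{j\text{ heavy}}\frac\tau{t_j}\le2\Lambda\psi(\tau).$$
The result is again a correlation matrix supported on the graph, so we can treat the thresholds one at a time. Summing two geometric series gives $\sum_{a\in\mathbb Z}\psi(2^a)\le10W$. For the chosen residue class, the total change is at most $20\Lambda W/J$.

*Step 2: Separating the pieces.* Within a band, the $s_i$ differ by a factor of at most $2^J$. With $k'=J^24^J$, the set $\mathcal Z$ of removed items therefore satisfies
$$\sum_{i\in\mathcal Z}s_i=O_h(2^JW/\sqrt{k'})=O_h(W/J).$$
In the formula $f=\|A^\top B\|_*$, item $i$ contributes to $A^\top B$ a rank-one term of nuclear norm at most $s_i$. Two correlation matrices that agree outside the rows and columns of $\mathcal Z$ thus give values within $2\sum_{i\in\mathcal Z}s_i$ of each other.

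Together with Step 1, this shows that replacing $Y$ by its block-diagonal part with respect to the pieces changes $f(Y,H)$ by $O_h(W/J)$. The matrices $X$ and $\widehat X$ have the same such part. Hence $f(\widehat X,H)-f(X,H)=O_h(W/J)$.

*Step 3: Bounding the pooling term.* For $r\ge2$, each piece of cluster $r$ has norm at most the average norm of the $J^2$ pieces of cluster $r-1$. So $\|s^r\|$ is at most $1/J$ times the sum of those norms. Summing over $r$ gives $\mathrm{Pool}\le W/J$. Lemma EC.4 now bounds the gap by $O_h(W/\log k)$.

*Step 4: Comparable premiums.* For the second rate, use a single band and $k'=k$. The removed items have total premium $O_h(\omega W/\sqrt k)$. Merge pieces as long as two current groups have combined size at most $k$. At most one resulting cluster has $k/2$ or fewer items, so $R-1\le2n/k$ and
$$\mathrm{Pool}\le(R-1)\sqrt k\,\max_is_i\le2\omega W/\sqrt k .$$
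Step 2 and Lemma EC.4 bound the gap by $O_h(\omega W/\sqrt k)$. Use whichever construction has the smaller bound.

**Proof of part (c).** Let $X=I+A/8$, where $A$ is the adjacency matrix of a graph of maximum degree at most four. The spectrum of $X$ lies in $[1/2,3/2]$. There are finitely many partitions. By Lemmas EC.2(a) and EC.6, a single choice of critical ratios with $\theta\le1$ therefore gives gap at least $\mathrm{Cut}/4$ for every partition. It remains to bound $\mathrm{Cut}$ from below.

Take a complete binary tree with $s_i=2^{-\operatorname{depth}(i)}$, so that $W$ is the number of levels. A connected component of a cluster with top vertex $i$ has total premium at most
$$s_i\sum_{t\ge0}\min(1,k2^{-t})\le s_i(\log_2k+3).$$
Unless $i$ is the root, the edge to its parent is separated and contributes $s_i/96$ to $\mathrm{Cut}$. Hence
$$96\,\mathrm{Cut}\ge\frac{W}{\log_2k+3}-1,$$
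which is of order $W/\log k$ for a sufficiently deep tree.

Next take a $\sqrt n\times\sqrt n$ grid with $n\ge4k$ and all $s_i=1$. A set of $j\le k$ vertices that meets $a$ rows and $b$ columns has at least $2a+2b\ge4\sqrt j\ge4j/\sqrt k$ boundary edges in $\mathbb Z^2$. Only $4\sqrt n$ edges leave the grid. So at least $2n/\sqrt k-2\sqrt n\ge n/\sqrt k$ grid edges are separated, and $\mathrm{Cut}\ge W/(128\sqrt k)$. ∎
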